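# Sharp Restricted Isometry Conditions of Reduced Order for Generalized Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized orthogonal matching pursuit (gOMP) selects $N$ indices per iteration. Wen, Zhou, Li and Tang proved that, without noise, each iteration finds a new support index of a $K$-sparse signal if $\delta_{NK+1}<1/\sqrt{K/N+1}$. We determine how far the order $NK+1$ can be lowered. Let $L=N(K-1)+1+1/N$. For $N,K\ge2$ and $s<L$, no bound on $\delta_s$ above $s/(2L-s)$ guarantees that gOMP finds the support, whatever number of iterations is prescribed. Conversely, $\delta_s<s/(2L-s)$ guarantees this within $K$ noise-free iterations when $N\ge8$ and $N+1\le s\le\max\{1/4,1-2N^{-1/3}\}L$. For $N\ge2$ and $K\ge6$, we also find the sharp bound for success in every iteration at each order from $\min\{4N,K+N\}$ to $NK+1$, and the least order at which the constant $1/\sqrt{K/N+1}$ still gives this guarantee. Our examples disprove two guarantees of orders $7K$ and $9K$ stated in the literature.

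## I. Introduction

Compressed sensing seeks a signal $x\in\mathbb R^n$ with at most $K$ nonzero entries from measurements $y=Ax+v$, where $A\in\mathbb R^{m\times n}$. Except in Remark 4, we take the noise $v$ to be zero. The restricted isometry constant (RIC) $\delta_s$ of order $s$ [2] is the least $\delta$ for which
$$(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$$
holds for every $s$-sparse $z$. We study gOMP [3], [4], given in Algorithm 1. Its usual iteration limit is $T=K$.

> **Algorithm 1** (gOMP). Input: $y$, $A$, $N$ and $T\ge K$. Set $k=0$, $S_0=\emptyset$, $r^0=y$.
>
> While $k<T$ and $r^k\ne0$:
> 1. Let $W$ index $N$ entries of $A^Tr^k$ of largest magnitude.
> 2. Set $S_{k+1}=S_k\cup W$.
> 3. Let $\hat x$ minimize $\|y-Az\|$ over $z$ supported on $S_{k+1}$.
> 4. Set $r^{k+1}=y-A\hat x$ and increase $k$ by one.
>
> Output: $\hat x$.

Let $\Omega$ be the support of $x$. An iteration *succeeds* if it selects a new index of $\Omega$, and gOMP *finds the support* if $\Omega\subseteq S_k$ for some $k$.

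Every iteration succeeds under $\delta_{NK}<1/(\sqrt{K/N}+c)$, with $c=3$ [3], $c=2$ [5] and $c=1.27$ [6]. Wen et al. [1] and Chen and Ge [7] obtained the condition
$$\delta_{NK+1}<\frac1{\sqrt{K/N+1}},\tag{1}$$
which extends Mo's result [8] for $N=1$. Chen and Ge also showed that the first iteration can fail at equality.

Other work adapts Zhang's analysis of OMP [9] and tolerates failed iterations. For $8\le N\le K$, recovery within $K$ iterations is obtained in [11] under $\delta_{(N+1)K}\le1/8$. It is also asserted at orders independent of $N$: under $\delta_{7K}\le1/8$ in [11, Theorem 2], and under $\delta_{9K}\le1/10$, for unit-norm columns any $NK$ of which are independent, in [10, Theorem 1]. We refer to the arXiv versions of these two papers.

We ask which order is really needed. Put $\bar s=\min\{s,K+N\}$ and
$$L=N(K-1)+1+\frac1N,\qquad \Delta_{\rm last}(s)=\frac{s}{2L-s},\qquad \Delta_{\rm first}(s)=\frac{\sqrt{N\bar s}-N}{K+N-\sqrt{N\bar s}}.$$
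For $s\ge K+N$ we have $\Delta_{\rm first}(s)=1/\sqrt{K/N+1}$. Our results are as follows.

- For $N,K\ge2$ and $s<L$, any bound above $\Delta_{\rm last}(s)$ admits arbitrarily large matrices on which gOMP selects every other column before the last support index (Theorem 1). The assertions of orders $7K$ and $9K$ are false for $K\ge N\ge100$.
- For $N\ge8$ and $N+1\le s\le\max\{1/4,1-2N^{-1/3}\}L$, the condition $\delta_s<\Delta_{\rm last}(s)$ ensures that the support is found within $K$ iterations (Theorem 2). At this threshold the worst-case iteration count thus jumps from at most $K$ to unbounded.
- For $N\ge2$, $K\ge6$ and $\min\{4N,K+N\}\le s\le NK+1$, the sharp bound for success in every iteration is $\min\{\Delta_{\rm first}(s),\Delta_{\rm last}(s)\}$ (Theorem 3). This yields the least order that can replace $NK+1$ in (1) (Corollary 1).

Section II contains the tools and Section III the results. Section IV gives numerical examples and Section V concludes. The longer proofs are in the appendices.

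## II. Notation and Useful Lemmas

### A. Notation

All norms are Euclidean. We write $P_S^\perp$ for the projector onto the orthogonal complement of the columns indexed by $S$, and set
$$C_S=A^TP_S^\perp A,\qquad H_S=I-C_S.$$
A sufficient condition $\delta_s<\Delta$ is *sharp* if, for each $\delta\in(\Delta,1)$, its conclusion fails for some matrix with $\delta_s\le\delta$. All our guarantees and examples hold however ties are broken.

With $\delta\in(0,1)$ we associate $\gamma=2\delta/(1+\delta)\in(0,1)$. Then
$$\delta<\Delta_{\rm last}(s)\iff\gamma L<s,\qquad \delta<\Delta_{\rm first}(s)\iff\gamma K<2(\sqrt{N\bar s}-N),\tag{2}$$
and likewise with the inequalities reversed. Scaling $A$ does not affect the selections of gOMP. When proving a guarantee from $\delta_s\le\delta$, with $s\ge2$, we therefore divide $A$ by $\sqrt{1+\delta}$ and assume
$$(1-\gamma)\|z\|^2\le\|Az\|^2\le\|z\|^2\quad\text{for all $s$-sparse }z.\tag{3}$$
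In particular, $z^TH_Sz\ge0$ for every $S$ and every $s$-sparse $z$.

Let $S=S_k$ and $\Gamma=\Omega\setminus S$, and let $u$ equal $x$ on $\Gamma$ and zero elsewhere. Then $r^k=P_S^\perp Au$. The correlation vector $g=A^Tr^k=C_Su$ vanishes on $S$, and $g^Tu=\|r^k\|^2$. Hence, if $r^k\neq0$ and the next selected set $W$ misses $\Gamma$, then
$$\min_{j\in W}|g_j|\ge\max_{i\in\Gamma}|g_i|>0\quad\text{and}\quad W\cap S=\emptyset.\tag{4}$$

### B. Useful lemmas

The first lemma uses the pivotal sampling procedure of Deville and Tillé [12]. Comparing RICs of different orders and representing a vector as an average of sparse ones are ideas used by Cai and Zhang [13], [14].

**Lemma 1.** *Let $z$ be supported on $V$, let $\ell$ be an integer, and let $\pi_i\in(0,1]$ satisfy $\sum_{i\in V}\pi_i\le\ell$. There is a random $\ell$-sparse vector $z'$, supported on $V$, such that*
$$\mathbb Ez'=z,\qquad \mathbb E\|z'\|^2=\sum_{i\in V}\frac{z_i^2}{\pi_i},\qquad z^THz\le\mathbb E\,z'^THz'$$
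*for every symmetric $H$ whose quadratic form is nonnegative on $2$-sparse vectors.*

*Proof.* Start from $\xi=\pi\in[0,1]^V$. If $\xi$ has two fractional coordinates $i,j$, take the line through $\xi$ with direction $e_i-e_j$. If it has just one, take the direction $e_i$. Move to one of the two points where the line leaves the cube, with probabilities that make the mean displacement zero.

Each move makes another coordinate integral, so the process ends in $\{0,1\}^V$. The coordinate sum is preserved, except that the last move may round it to an adjacent integer. The final $\xi$ thus has at most $\ell$ ones, and $\mathbb E\xi=\pi$.

Set $z_i'=\xi_iz_i/\pi_i$, which gives the two identities. Each move changes this vector by a $2$-sparse increment of conditional mean zero, so it cannot decrease the expected quadratic form. ∎

**Lemma 2.** *Assume (3). Let $z$ be supported on a set $V$ disjoint from $S$, and let $\pi_i\in(0,1]$ satisfy $\gamma|S|+\sum_{i\in V}\pi_i\le s$. Then*
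$$z^TH_Sz=\|z\|^2-\|P_S^\perp Az\|^2\le\gamma\sum_{i\in V}\frac{z_i^2}{\pi_i}.$$

*Proof.* Write $P_S^\perp Az=A(z+c)$ with $c$ supported on $S$. Apply Lemma 1 to $z+c$ and $H=I-A^TA$, with $\ell=s$ and $\pi_i=\gamma$ on $S$. By (3),
$$\|z\|^2+\|c\|^2-\|A(z+c)\|^2\le\gamma\Big(\frac{\|c\|^2}{\gamma}+\sum_{i\in V}\frac{z_i^2}{\pi_i}\Big).$$
The terms in $c$ cancel. ∎

The usual estimates for projected matrices [15], [6] require order $|V|+|S|$. With $\pi_i=1$, Lemma 2 requires only $|V|+\gamma|S|$.

## III. Main Results

We start with two criteria for a single iteration. The first refines the polarization argument of [8] and [1, Lemma 4]. The second treats the last support index.

**Lemma 3.** *Assume (3) and let $p=|\Omega\setminus S_k|\ge1$. Suppose that real numbers $a,b$ satisfy*
$$0<a\le\min\{p,s-N\},\quad 0<b\le N,\quad a+b+\gamma|S_k|\le s,\quad \gamma p<2\big(\sqrt{b(a+b)}-b\big).\tag{5}$$
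*Then $r^k\ne0$ and the next iteration succeeds.*

*Proof.* See Appendix A. ∎

**Lemma 4.** *Assume (3) with $s\ge N+1$, $\gamma<N/(N+1)$ and $\gamma L<s$. If $k\le K-1$ and $\Omega\setminus S_k=\{i\}$, then $r^k\ne0$ and the next iteration selects $i$.*

*Proof.* Write $C=C_{S_k}$. The weight $\pi_i=\min\{1,s-\gamma|S_k|\}$ exceeds $\gamma(1+1/N)$, so Lemma 2 gives $C_{ii}>1/(N+1)$. In particular $r^k\neq0$.

Suppose the selected set $W$ misses $i$. By (4), $|C_{ji}|\ge C_{ii}$ for $j\in W$. The principal submatrix $B$ of $C$ on $W\cup\{i\}$ satisfies $0\preceq B\preceq I$, hence $B^2\preceq B$. The $(i,i)$ entry gives $(N+1)C_{ii}^2\le C_{ii}$, a contradiction. ∎

The next theorem shows that $L$ cannot be replaced by a smaller number.

**Theorem 1.** *Let $N,K\ge2$, $T\ge K$ and $n=NT+1$.*

*(a) If $s<L$ and $\Delta_{\rm last}(s)<\delta<1$, there are an invertible $A\in\mathbb R^{n\times n}$ with $\delta_s\le\delta$ and a $K$-sparse $x$ such that $S_T$ contains all indices but one, and the missing index lies in $\Omega$. In particular, $r^T\neq0$.*

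*(b) The same failure occurs for an invertible matrix with unit-norm columns that satisfies $\delta_s\le(s-1)/(N(K-1))$ for every $s$.*

*Proof.* See Appendix B. ∎

**Remark 1.** Let $K\ge N\ge100$. The matrix in (b) has independent columns and $\delta_{7K}\le\delta_{9K}<1/10$. It is therefore a counterexample to [10, Theorem 1] and [11, Theorem 2], and allowing any prescribed number of further iterations would not repair them. The case $N=8$ of [10] and the guarantee of order $\max\{9,N+1\}K$ in [11] are not contradicted.

The same matrix has $\delta_{31K}<1/3$, a condition under which OMP recovers every $K$-sparse signal within $30K$ iterations [9]. Increasing $N$ can thus destroy uniform recovery.

**Remark 2.** The examples need not be square. Take the direct sum with any wide matrix obeying the same bound on $\delta_s$. The new columns have zero correlation with every residual and are never selected.

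**Theorem 2.** *Let $N\ge8$, $K\ge2$ and*
$$N+1\le s\le\max\{1/4,\;1-2N^{-1/3}\}\,L.$$
*If $\delta_s<s/(2L-s)$, then gOMP finds the support of every $K$-sparse signal within $K$ iterations. For every $T\ge K$, this condition is sharp for finding the support within $T$ iterations.*

*Proof.* Sharpness is Theorem 1(a). Sufficiency is proved in Appendix C. ∎

**Remark 3.** In Theorem 2 the output equals $x$ provided any $NK$ columns are independent. This is automatic if $\delta_s<s/(2NK-s)$, by Lemma 2 with $S=\emptyset$ and $\pi_i=s/(NK)$.

For $9\le N\le K$, Theorem 2 applies at $s=2K$. The sharp condition there is
$$\delta_{2K}<\frac{K}{(N-1)(K-1)+1/N},$$
whose right side tends to $1/(N-1)$ as $K\to\infty$. For comparison, the condition $\delta_{(N+1)K}\le1/8$ of [11] and the inequality $\delta_{tk}\le(2t-1)\delta_k$ of [13] give the sufficient condition $\delta_{2K}\le1/(8N)$.

Theorem 2 allows some iterations to fail. We now require all of them to succeed, as in [1].

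**Theorem 3.** *Let $N\ge2$, $K\ge6$ and $\min\{4N,K+N\}\le s\le NK+1$. If*
$$\delta_s<\min\{\Delta_{\rm first}(s),\Delta_{\rm last}(s)\},\tag{6}$$
*then, for every $K$-sparse signal, each iteration succeeds until the support is found. This condition is sharp.*

*Proof.* See Appendix D. ∎

**Corollary 1.** *Let $N\ge2$ and $K\ge6$. The condition $\delta_s<1/\sqrt{K/N+1}$ guarantees the conclusion of Theorem 3 if and only if*
$$s\ge s_0:=\max\left\{K+N,\ \left\lceil\frac{2L}{1+\sqrt{K/N+1}}\right\rceil\right\}.$$

*Proof.* The constant $1/\sqrt{K/N+1}$ corresponds to $\gamma_0=2/(1+\sqrt{K/N+1})$. Since $K+N\le s_0\le NK$ and $s_0\ge\gamma_0L$, sufficiency follows from Theorem 3 at order $s_0$ and the monotonicity of RICs.

Now let $s<s_0$. If $s<\gamma_0L$, Theorem 1(a) gives a counterexample. Otherwise $\gamma_0L\le s\le K+N-1$. This forces $K>3N$, because $K\le3N$ would give $\gamma_0L\ge2L/3>K+N-1$. Theorem 3 then applies at order $K+N-1$, where $\Delta_{\rm first}<1/\sqrt{K/N+1}$. Its sharpness gives a counterexample, since $\delta_s\le\delta_{K+N-1}$. ∎

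In particular, $s_0=K+N$ whenever $K\ge4N^3$. For $K^{1/3}\ll N\ll K$, we have $s_0\sim2N^{3/2}K^{1/2}$.

**Remark 4.** The reduction extends to noisy data. Put $\mathrm{SNR}=\|Ax\|^2/\|v\|^2$ and $\mathrm{MAR}=K\min_{i\in\Omega}x_i^2/\|x\|^2$. It is proved in [1] that each iteration succeeds, until the support is found or gOMP stops, if $\delta=\delta_{NK+1}$ satisfies
$$\delta<\frac1{\sqrt{K/N+1}},\qquad \sqrt{\mathrm{SNR}\cdot\mathrm{MAR}}>\frac{\sqrt{2K}(1+\delta)}{1-\sqrt{|\Omega|/N+1}\,\delta}.$$
The same holds with $\delta=\delta_{s_0+N+1}$. Apart from the RICs of orders $2$ and $K$, that proof uses only the bounds $(1-\delta)\|z\|^2\le\|P_{S_k}^\perp Az\|^2\le(1+\delta)\|z\|^2$ for $z$ supported on at most $K-k+N$ indices outside $S_k$. The upper bound is immediate. The lower bound follows from Lemma 2, since $K-k+N+\gamma_0Nk\le s_0+N+1$ for $0\le k\le K-1$.

## IV. Numerical Examples

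The following values come from the formulas above, not from simulation.

| $K$ | $N$ | Order in (1) | Least order $s_0$ |
|---|---|---|---|
| 6 | 3 | 19 | 12 |
| 100 | 3 | 301 | 103 |
| 100 | 10 | 1001 | 460 |
| 1000 | 10 | 10001 | 1809 |

For the first row, take $T=6$, $d_0=1/9$, $t_1=1/6$ and $\delta=99/191$ in Appendix B. The resulting $19\times19$ matrix has $\delta_{11}=99/191<1/\sqrt3$. Five iterations succeed. In the sixth, each of three wrong columns has $3/2$ times the correlation of the remaining correct column, in magnitude.

For $K=10^4$ and $N=10$, condition (1) requires $\delta_{100001}$ to be below about $0.0316$. By Theorem 2, $\delta_{20000}\le0.1111$ suffices for finding the support, whereas $\delta_{20000}\le0.1112$ does not.

## V. Conclusion

We have found the least order at which the constant in (1) ensures success in every iteration, for $N\ge2$ and $K\ge6$. For $N\ge8$ and the orders in Theorem 2, we have also found the exact threshold for finding the support, which extra iterations cannot raise. By Theorems 1 and 3, the same threshold applies wherever $\Delta_{\rm last}$ is the smaller term in (6). We have not determined the threshold for finding the support in the remaining cases, nor the sharp bounds for matrices with unit-norm columns.

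## Appendix A: Proof of Lemma 3

Write $C=C_{S_k}$ and $H=H_{S_k}$, and use $\Gamma,u,g$ from Section II-A. Scale $x$ so that $\|u\|^2=p$. By (5), $\gamma p<a$. Lemma 2 with $\pi_i=a/p$ therefore shows that $r^k\ne0$.

Suppose that the selected set $W$ misses $\Gamma$. Let $f_j=-(p/N)\operatorname{sign}g_j$ on $W$ and $f_j=0$ elsewhere, so that $\|f\|^2=p^2/N$ and $f^Tu=0$. Since $\sum_i|u_i|\le p$, (4) gives $(u+f)^TCu\le0$. Equivalently,
$$p\le(u+f)^THu.$$

Apply Lemma 1 to $u$ with $\ell=\min\{p,s-N\}$ and $\pi_i=\ell/p$. We obtain an $\ell$-sparse $u'$ with
$$\mathbb E\|u'\|^2=p^2/\ell,\qquad p\le\mathbb E\,(u'+f)^THu'.$$

Let $\lambda=\sqrt{1+a/b}$ and $z_\pm=(1\pm\lambda)u'+f$. Because $z_-$ is $s$-sparse,
$$4\lambda(u'+f)^THu'=z_+^THz_+-z_-^THz_-\le z_+^THz_+.$$
Bound the last term by Lemma 2, with weights $a/\ell$ on the support of $u'$ and $b/N$ on $W$. These weights are admissible by (5). Taking expectations and using $a=b(\lambda^2-1)$, we get
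$$4\lambda p\le\gamma p^2\Big(\frac{(1+\lambda)^2}{a}+\frac1b\Big)=\frac{2\lambda\gamma p^2}{b(\lambda-1)}.$$
Thus $\gamma p\ge2b(\lambda-1)=2(\sqrt{b(a+b)}-b)$, contradicting (5). ∎

## Appendix B: Proof of Theorem 1

For $w\in\mathbb R^n$ and $D>\|w\|^2$, define the invertible matrix
$$A=\sqrt{1+\delta}\,\big(I-ww^T/D\big)^{1/2}.\tag{7}$$
By the Cauchy–Schwarz inequality, $\delta_s\le\delta$ whenever the $s$ largest numbers $w_i^2$ sum to at most $\gamma D$.

On the complement of $S$, the matrix $C_S$ is a Schur complement of $A^TA$. By the Sherman–Morrison formula it equals $(1+\delta)\big(I-ww^T/(D-\|w_S\|^2)\big)$ there. Up to the factor $1+\delta$, the correlations are therefore
$$g_i=x_i-w_i\rho\quad(i\notin S),\qquad \rho=\frac{\sum_{j\notin S}w_jx_j}{D-\|w_S\|^2}.\tag{8}$$

**Construction for (a).** Since $\gamma L>s$, we can choose $d_0\in(0,1/N)$ so that
$$D=N(K-1)+1+d_0\ge s/\gamma.$$
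Put $t_0=1$. For $j=1,\dots,T-K+1$, choose $t_j$ and define $d_j$ by
$$d_{j-1}<t_j<\min\big\{t_{j-1},\sqrt{d_{j-1}/N}\big\},\qquad d_j=d_{j-1}-Nt_j^2.\tag{9}$$
This is always possible, because inductively $0<d_j<\min\{t_j,1/N\}$.

Partition the $n$ indices into $\Omega=\{1,\dots,K\}$, a set $U$ of size $(N-1)(K-1)$, and sets $W_1,\dots,W_{T-K+1}$ of size $N$. Let $w_i=1$ on $\Omega\cup U$ and $w_i=t_j$ on $W_j$. Then $D-\|w\|^2=d_{T-K+1}>0$. All $|w_i|\le1$, so (7) has $\delta_s\le\delta$. Finally, let $x_i=D^{-i}$ on $\Omega$.

**The first $K-1$ iterations.** Suppose that $k\le K-2$ and that $S_k$ consists of $1,\dots,k$ and $(N-1)k$ elements of $U$. The denominator in (8) is $D-Nk>3$. Since $D>3$, the numerator lies strictly between $x_{k+1}$ and $\frac32x_{k+1}$. Hence
$$x_{k+2}<\rho<x_{k+1}/2.$$
It follows that $|g_{k+1}|>\rho$, that $|g_i|=\rho$ on $U\setminus S_k$, and that every other correlation has magnitude below $\rho$. So gOMP selects $k+1$ and $N-1$ new elements of $U$. By induction, $S_{K-1}=\{1,\dots,K-1\}\cup U$.

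**The remaining iterations.** Suppose that $W_1,\dots,W_{j-1}$ have been added since then. The denominator in (8) is $1+d_{j-1}$, so $g_K=d_{j-1}\rho$. The correlations on $W_l$, $l\ge j$, have magnitude $t_l\rho$. By (9), gOMP selects $W_j$. Thus $S_T$ contains every index except $K$, which proves (a).

**Proof of (b).** Take $d_0=1/(3N)$ and $t_j=\frac32d_{j-1}$, which satisfy (9), and normalize the columns of (7). The column spans are unchanged, and $y$ changes by a scalar. So each correlation in (8) is divided by $\sqrt{D-w_i^2}$, up to a common factor.

This divisor is constant on $\Omega\cup U$ and larger elsewhere, so the first $K-1$ iterations are as before. So are the later ones, because $t/\sqrt{D-t^2}$ increases with $t$ and
$$\frac{t_j}{\sqrt{D-t_j^2}}>\frac{3d_{j-1}}{2\sqrt D}>\frac{d_{j-1}}{\sqrt{D-1}}.$$
Distinct normalized columns have inner products of magnitude at most $1/(D-1)<1/(N(K-1))$. Gershgorin's theorem gives the bound on $\delta_s$. ∎

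## Appendix C: Proof of Theorem 2

We compare residuals with tails of the signal, following the approach of [9]–[11]. Lemma 2 supplies the isometry bounds at the reduced order, and Lemma 4 handles the last index.

Put
$$\alpha=\min\{3/4,\,2N^{-1/3}\},\qquad\beta=9/8,\qquad q_0=\alpha N\ge6.$$
Choose $\delta$ strictly between $\delta_s$ and $\Delta_{\rm last}(s)$, and normalize as in (3). Then
$$\gamma<s/L\le1-\alpha<N/(N+1).$$

Let $k$ be the largest number of completed iterations for which $k+|\Omega\setminus S_k|\le K$. It exists because $k=0$ qualifies. Set $\Gamma=\Omega\setminus S_k$ and $p=|\Gamma|$. We must show that $p=0$. Lemma 4 excludes $p=1$, so suppose that $p\ge2$. By the maximality of $k$, whenever $j\ge1$ and iteration $k+j$ is performed,
$$|S_{k+j}\cap\Gamma|\le j-1.\tag{10}$$

**Step 1: isometry bounds.** Every $z$ supported on $\Omega$ satisfies
$$\|Az\|^2\le\beta\|z\|^2.\tag{11}$$
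This is clear if $K\le s$. Otherwise apply Lemma 1 with $H=A^TA-(1-\gamma)I$ and $\pi_i=s/K$. It gives (11) with the constant $1+\gamma(K-s)/s<1+(K-1)/L<1+1/N\le\beta$.

For $0\le j\le p/2-1$, the inequalities $k\le K-p$ and $1/(1-\alpha)\le4\le N/2$ give
$$|S_{k+j}|+\frac p{1-\alpha}\le N(K-1)<\frac s\gamma.$$
Lemma 2 with $\pi_i=\gamma/(1-\alpha)$ therefore yields
$$\|P_{S_{k+j}}^\perp Az\|^2\ge\alpha\|z\|^2\quad\text{for $z$ supported on }\Gamma\setminus S_{k+j}.\tag{12}$$
Write $R_j=\|r^{k+j}\|^2$. By (10), (12) and induction on $j$, we have $R_j>0$ throughout this range, and iteration $k+j+1$ is performed.

For an integer $q\ge0$, let $\tau(q)$ be the sum of $x_i^2$ over $\Gamma$ with the $q$ largest terms removed. Extend $\tau$ by linear interpolation. It is convex and nonincreasing, and it vanishes exactly when $q\ge p$. By (10) and (12),
$$R_j\ge\alpha\,\tau(j-1),\qquad1\le j\le p/2-1.\tag{13}$$

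**Step 2: decrease of the residual.** Fix $0\le j\le p/2-1$. Let $B=P_{S_{k+j}}^\perp A$ and $g=A^Tr^{k+j}$, and let $W$ be the next selected set. Since $N\le s$,
$$R_{j+1}\le\|r^{k+j}-A_Wg_W\|^2\le R_j-\|g_W\|^2.$$

For an integer $q$, let $Q$ index the $\min\{q,p\}$ entries of $x_\Gamma$ of largest magnitude. Split the restriction of $x$ to $\Gamma\setminus S_{k+j}$ as $z+z''$, with $z$ supported on $Q$ and $z''$ off $Q$. By (11) and (12),
$$R_j=\|Bz''\|^2+2g^Tz-\|Bz\|^2\le\beta\tau(q)+\|g_Q\|^2/\alpha.$$

If $q\ge N$, the selection rule gives $\|g_Q\|^2\le(q/N)\|g_W\|^2$. For $j=0$ this holds for every $q\ge0$, since $W$ then misses $\Gamma$ by (10). Consequently,
$$R_j\le\beta\tau(q)+\frac q{q_0}(R_j-R_{j+1}).\tag{14}$$
By interpolation, (14) holds for all real $q\ge N$, and for all real $q\ge0$ when $j=0$.

Taking $j=0$ and $q=p$ shows that $p\ge q_0\ge6$. Taking $j=0$ and $q=q_0$, and using (13), we get
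$$0<\alpha\tau(0)\le R_1\le\beta\tau(q_0).\tag{15}$$

**Step 3: iteration.** Let $M=\max_{q\ge q_0}q\tau(q)$, and let $q_*$ be the smallest maximizer. By (15), $M>0$ and $q_*<p$. Put
$$\mu=\min\{q_*,p/2\},\qquad J=\lfloor\mu\rfloor-1,\qquad h=\min\{\alpha/2,1/4\},\qquad \eta_j=\beta M/R_j.$$
Then $2\le J\le p/2-1$. The sequence $\eta_j$ is nondecreasing, and $\eta_1\ge q_0$ by (15).

For $1\le j<J$, apply (14) with $q=\max\{N,2\eta_j\}$. The ratio $\theta=\eta_j/q$ lies between $\min\{\alpha,1/2\}$ and $1/2$, and $\beta\tau(q)\le\beta M/q=\theta R_j$. Therefore
$$\eta_{j+1}-\eta_j\ge\eta_j\frac{R_j-R_{j+1}}{R_j}\ge q_0\theta(1-\theta)\ge q_0h.$$
Summing and using $h\le1/4$ gives $\eta_J\ge q_0h(J+3)>q_0h\mu$. On the other hand, (13) gives $R_J\ge\alpha\tau(q_*)=\alpha M/q_*$, so $\eta_J\le\beta q_*/\alpha$. Hence
$$\alpha^2hN\mu<\tfrac98\,q_*.\tag{16}$$

**Step 4: contradiction.** If $\alpha<3/4$, then $\alpha^3N=8$ and $\alpha^2hN=\min\{4,2/\alpha\}>8/3$. Since $\mu\ge q_*/2$, this contradicts (16).

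If $\alpha=3/4$, then $\alpha^2hN=9N/64\ge9/8$. Convexity gives $\tau(q_0)\le(1-q_0/p)\tau(0)$, so (15) implies $q_0\le p/3$. Both $q(p-q)$ and $\tau(q)/(p-q)$ are nonincreasing on $[p/2,p)$, and so is their product $q\tau(q)$. Thus $q_*\le p/2$ and $\mu=q_*$, which again contradicts (16).

Hence $p=0$. ∎

## Appendix D: Proof of Theorem 3

**Sufficiency.** Choose $\delta$ strictly between the two sides of (6), and normalize as in (3). Both inequalities in (2) hold. Since $K\ge4+4/N$,
$$\gamma<\frac2{1+\sqrt{K/N+1}}\le\frac N{N+1}.$$
Suppose that the first $k$ iterations have succeeded and that $p=|\Omega\setminus S_k|\ge1$. Then $k\le K-p$. If $p=1$, Lemma 4 applies. Otherwise, by Lemma 3, it suffices to solve (5) with $|S_k|$ replaced by $N(K-p)$.

The solutions $(a,b,p)$ of that system form a convex set, because $\sqrt{b(a+b)}$ is concave. By (2), one solution is
$$(a,b,p)=(\bar s-N,\ N,\ K).$$

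If $N=2$, multiply this solution by $p/K$. Only the constraint $(p/K)\bar s+2\gamma(K-p)\le s$ needs checking. It follows from $\gamma K<2(\sqrt{N\bar s}-N)\le\bar s/2$.

If $N\ge3$, a second solution is
$$(a,b,p)=\big(2\gamma(1+1/N),\ \gamma(N-1-1/N),\ 2\big).$$
Indeed, $a<2\le s-N$, $0<b<N$ and $a+b+\gamma N(K-2)=\gamma L<s$. The last inequality in (5) becomes $\gamma^2<b(a-2\gamma)$. This says that $N-1-1/N>N/2$, which is true for $N\ge3$. Convexity now gives a solution for every $2\le p\le K$.

**Sharpness.** If $\Delta_{\rm last}(s)<\delta<1$, then $s<L$ and Theorem 1(a) applies.

Let $\Delta_{\rm first}(s)<\delta<1$. The following example extends the first-iteration obstruction of [7] to orders below $K+N$. Put $t=\sqrt{\bar s/N}-1$. Then $2Nt<\gamma K<K$, so we can choose $D$ with
$$\max\{K+Nt^2,\ 2Nt(1+t)/\gamma\}<D<K(1+t).$$
Let $w\in\mathbb R^{NK+1}$ equal $1$ on a set $\Omega$ of size $K$, equal $t$ on a disjoint set $W$ of size $N$, and vanish elsewhere.

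Either $s\ge K+N$, or $s\ge4N$ and $t\ge1$. In both cases the $s$ largest numbers $w_i^2$ sum to $\bar s-N+Nt^2=2Nt(1+t)<\gamma D$. So the matrix (7) has $\delta_s\le\delta$.

Let $x$ be the indicator vector of $\Omega$. By (8), the initial correlations have magnitude $1-K/D$ on $\Omega$ and $tK/D$ on $W$. The latter is larger, because $D<K(1+t)$. The first iteration therefore selects $W$ and fails. ∎
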